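# Discriminative Feature Feedback with Known Examples and with Unions of Teacher Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DFF dimension of Bar Oz, Lechner and Sabato (2025), which plays the role of the Littlestone dimension in learning with Discriminative Feature Feedback (DFF). The Littlestone dimension is $O(d\log L)$ for a class of VC dimension $d$ on $L$ points, and $O(d+\log m)$ for a union of $m$ classes of Littlestone dimension $d$. We show that both inequalities have counterparts in DFF, and that their dependence on $d$ is necessarily exponential. For a history of constant size, the worst case in the first is $2^{d\pm O(\log d)}\log L$, where $d$ is a DFF version of the VC dimension. The worst case in the second is of order $\min\{md,\,2^{\Theta(d)}\log m\}$. Thus, trying the classes one after another can be optimal up to a constant factor even when there are exponentially many of them.

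## 1 Introduction

In Discriminative Feature Feedback (Dasgupta et al., 2018), a learner justifies each prediction by pointing to an earlier example. After a mistake, a teacher supplies the true label and a feature that separates the new example from the earlier one. What the learner finds out therefore depends on the explanation it chose.

Bar Oz et al. (2025) developed this protocol for arbitrary teacher classes. They defined the DFF dimension, proved that it equals the optimal deterministic mistake bound, and showed that it generalizes the Littlestone dimension. We ask how far the theory of the Littlestone dimension extends to this generalization. Two standard tools for bounding the Littlestone dimension of binary classes are

$$\mathrm{Ldim}(\mathcal F)=O\big(\mathrm{VC}(\mathcal F)\log|\mathcal X|\big),\qquad \mathrm{Ldim}\Big(\bigcup_{i\le m}\mathcal F_i\Big)=O\big(\max_i\mathrm{Ldim}(\mathcal F_i)+\log m\big).$$

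The first bounds the mistakes of a learner that knows the examples in advance. The second bounds the cost of not knowing the right class.

Neither classical proof applies to DFF. The first counts labelings, but a teacher class of dimension one can realize every labeling. The second runs $m$ learners side by side, but DFF learners may ask for different explanations, and only one is answered in each round.

**Contributions.** We define a VC dimension for DFF (Section 4). If it is $d$ and the history has constant size, then $O(2^dd^{7/2}\log L)$ mistakes suffice on any $L$ known examples (Theorem 3). Hence, with known examples, the optimal mistake bound is either $L$ or $O(\log L)$. We construct classes that force $\Omega(2^dd^{-5/2}\log L)$ mistakes (Theorem 4), so the base $2$ is exact. We also show that knowing the examples can reduce the mistake bound from infinity to two (Theorem 5), which is impossible in Online Learning.

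We then consider unions of $m$ classes of DFF dimension $d$ (Section 5). The restarting technique of Bar Oz et al. gives the bound $m(d+1)-1$. We prove a second upper bound that is logarithmic in $m$ and exponential in $d$ (Theorem 6). Restarting is asymptotically optimal for all $m=2^{o(d)}$, and the exponential factor is needed for larger $m$ (Theorem 7).

## 2 Related work

DFF was introduced for a component model by Dasgupta et al. (2018), and robust algorithms for that model were given by Dasgupta and Sabato (2020) and Sabato (2023). The closest work is Bar Oz et al. (2025). Their non-realizable lower bound uses secret sharing to keep feedback useless until enough of it is collected for one explanation. Our constructions build on this idea, with general families of sufficient sets in the spirit of Ito et al. (1987). We know of no earlier bounds for DFF with known examples or for unions of general teacher classes.

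The first inequality above combines halving (Littlestone, 1988) with the Sauer–Shelah lemma (Sauer, 1972). Online Learning with known examples, called transductive, was studied by Ben-David et al. (1997), Hanneke et al. (2023) and Chase et al. (2025). A recent variant appears in Hanneke and Shaeiri (2026). Our dimension adapts the level-constrained trees of Hanneke et al. (2024).

The second inequality follows from Weighted Majority (Littlestone and Warmuth, 1994). Further closure bounds appear in Alon et al. (2020) and Ghazi et al. (2021). Combining learners under bandit feedback is studied by Agarwal et al. (2017) and Filmus et al. (2024). In DFF, unlike those settings, every round creates a new action.

Our upper bounds use random recursive forests (Smythe and Mahmoud, 1995). Our main lower bound uses sparse Turán systems (Frankl and Rödl, 1985; Sidorenko, 1997). We prove the facts we need about both.

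## 3 Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a finite label set, and $\Phi$ a set of Boolean features, viewed as subsets of $\mathcal X$. A *teacher* is a pair $(\ell,\psi)$ with $\ell:\mathcal X\to\mathcal Y$, such that whenever $\ell(x)\ne\ell(\hat x)$, the feature $\psi(x,\hat x)\in\Phi$ contains $x$ and not $\hat x$. A problem consists of a teacher class $\mathcal T$ and a finite non-empty *history* $H\subseteq\mathcal X\times\mathcal Y$, with which all its teachers agree. We write $h=|H|$ and $[n]=\{1,\dots,n\}$.

In each round the learner receives $x$ and gives a *response* $(\hat x,\hat y)$, which is an element of $H$ or a labeled example from an earlier round. If $\hat y\ne y:=\ell(x)$, it makes a mistake and receives $y$ and $\phi=\psi(x,\hat x)$. All our mistake bounds are for deterministic algorithms in the realizable setting.

The *record* of a mistaken round is $(x,\hat x,\hat y,y,\phi)$. A *mistake sequence* is a sequence of such records in which every response is *available*: it lies in $H$ or is the pair $(x,y)$ of an earlier record. A *strategy* $\sigma$ maps a mistake sequence and a new example to an available response. A mistake sequence *follows* $\sigma$ if all of its responses are those given by $\sigma$.

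Consider the following game of $n$ rounds. The environment picks an example, the learner picks an available response, and the environment picks a different label and a feature. The environment wins if the resulting mistake sequence is consistent with a teacher in $\mathcal T$. A winning strategy for the environment is what Bar Oz et al. call a *shattered DFF tree* of height $n$, and $\mathrm{DFFdim}(\mathcal T,H)$ is the largest such height. They prove that it equals the optimal deterministic mistake bound.

**Lemma 1.** *Let $S_1,\dots,S_n\subseteq\mathcal X$. Suppose that no shattered tree of height $n$ has, on every path and for every $i$, its $i$-th example in $S_i$. Then there is a strategy $\sigma$ such that no mistake sequence that follows $\sigma$ and has examples in $S_1\times\dots\times S_n$ is consistent with a teacher in $\mathcal T$. If all $S_i$ equal $S$, some algorithm makes fewer than $n$ mistakes on every sequence of examples from $S$.*

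*Proof.* Restrict the environment to $S_i$ in round $i$. By backward induction one player has a winning strategy, and by assumption it is the learner. For the last claim, keep the sequence $R$ of records of past mistakes and respond to $x$ with $\sigma(R,x)$. ∎

## 4 The optimal mistake bound with known examples

Let $M^{\mathrm{tr}}_L(\mathcal T,H)$ be the optimal worst-case number of mistakes in $L$ rounds when the sequence of examples is given to the learner before the first round.

**Definition 2 (DFFvc).** A sequence $(x_1,\dots,x_n)$ is *shattered* if some shattered DFF tree of height $n$ presents this sequence on every path. $\mathrm{DFFvc}(\mathcal T,H)$ is the supremum of the lengths of shattered sequences.

By Lemma 1, $M^{\mathrm{tr}}_L=L$ exactly when $L\le\mathrm{DFFvc}$. If a binary class $\mathcal F$ is converted to DFF by the mapping of Bar Oz et al., then both labels are always available and the features carry no information, so $\mathrm{DFFvc}=\mathrm{VC}(\mathcal F)$.

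**Theorem 3.** *Suppose that $\mathrm{DFFvc}(\mathcal T,H)\le d$, where $d\ge1$. For every set $S$ of at most $L$ examples, there is an algorithm that makes*
$$O\big(h\,2^d\,d^{7/2}\log(h+L)\big)$$
*mistakes on every sequence of examples from $S$. In particular, this bounds $M^{\mathrm{tr}}_L(\mathcal T,H)$, and it bounds $\mathrm{DFFdim}(\mathcal T,H)$ if $|\mathcal X|\le L$.*

Thus every problem has either $M^{\mathrm{tr}}_L=L$ for all $L$, or $M^{\mathrm{tr}}_L=O(\log L)$. The next theorem shows that the factor $2^d\log L$ is necessary.

**Theorem 4.** *Let $d\ge13$ and $L\ge8^d$. There is a problem with two labels, $h=2$ and $|\mathcal X|=L+2$, such that $\mathrm{DFFvc}(\mathcal T,H)\le d$ and*
$$\mathrm{DFFdim}(\mathcal T,H)\ \ge\ M^{\mathrm{tr}}_L(\mathcal T,H)\ \ge\ \Big\lfloor\frac{2^d\ln L}{24\,d^{5/2}}\Big\rfloor .$$

Theorem 3 is proved in Appendix A. Every sequence of $d+1$ examples has a strategy that avoids at least one mistake. We walk down a shattered tree using Algorithm 1, which does not depend on the teacher class. If the tree is tall enough, some $d+1$ rounds of the walk follow the strategy of their own examples, which is a contradiction.

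> **Algorithm 1: Random explanations, with parameter $N$.**
> 1. Create $N$ *pools*. Put in each pool one token for every element of $H$.
> 2. In round $t$, draw a token uniformly from all existing tokens, leave it in place, and respond with its labeled example.
> 3. Assign round $t$ to the pool of that token, and add to this pool a token for $(x_t,y_t)$.

Theorem 4 is proved in Appendix B. In the construction, the label of an example $z$ is revealed by certain chains of $\lfloor d/2\rfloor$ mistakes, in which each example is explained by the previous one. A learner that aims at one $z$ can choose among $\binom d{\lfloor d/2\rfloor}$ chains through the $d$ preceding examples. It therefore suffices that roughly a $2^{-d}$ fraction of all chains work for $z$. However, each mistake completes at most one chain, so a learner that must deal with every $z$ progresses slowly.

In Online Learning, the transductive mistake bound on long sequences is $\Omega(\sqrt{\mathrm{Ldim}})$ (Chase et al., 2025). No bound of this kind holds for DFF.

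**Example 1.** Let $\mathcal X$ consist of all finite binary strings and three points $\star,\alpha_0,\alpha_1$. Let $H=\{(\star,0),(\alpha_0,1),(\alpha_1,1)\}$. A teacher is given by an infinite binary sequence $\beta$ and any set of its prefixes. These prefixes are labeled $1$, and the set $B$ of all other strings is labeled $0$. For $v\in B$ and $i\in\{0,1\}$,
$$\psi(v,\alpha_i)=\begin{cases}\{u\in B: u\text{ is a prefix of }v\}&\text{if } v(1-i)\text{ is a prefix of }\beta,\\ B&\text{otherwise.}\end{cases}$$
Here $v(1-i)$ is $v$ followed by the bit $1-i$. In all other cases $\psi(x,\hat x)=\{x\}$.

**Theorem 5.** *In Example 1, $\mathrm{DFFdim}=\infty$, while $M^{\mathrm{tr}}_L\le2$ for every $L$.*

*Proof.* The environment starts with the empty string and contradicts every prediction. After presenting $v$, it presents $v(1-i)$ if the explanation was $\alpha_i$, and $v0$ otherwise. The required features depend only on labels already given, so it can continue forever.

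Now let the sequence be known. The learner answers history points correctly. Until its first mistake, it responds to a string $v$ as follows. Let $w$ be the next string in the sequence that is not a prefix of $v$, if there is one. The learner responds with $(\alpha_i,1)$, choosing $i$ so that $v(1-i)$ is not a prefix of $w$.

If the first mistake returns the infinite set $B$, all labels are known. Otherwise, the labels of all prefixes of $v$ are known, so there is no further mistake before $w$. In this case $w$ is not a prefix of $\beta$. The learner responds to $w$ with $(\alpha_0,1)$, errs once more, and receives $B$. ∎

## 5 Unions of teacher classes

In this section $\mathcal T_1,\dots,\mathcal T_m$ are teacher classes over the same $\mathcal X,\mathcal Y,\Phi$ with a common history $H$, where $m\ge2$, and $\mathcal T=\bigcup_i\mathcal T_i$.

**Theorem 6.** *If $\mathrm{DFFdim}(\mathcal T_i,H)\le d$ for all $i$, where $d\ge1$, then*
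$$\mathrm{DFFdim}(\mathcal T,H)\le\min\Big\{m(d+1)-1,\ O\big(h\,2^dd^{5/2}(d+\log(hm))\big)\Big\}.$$

For the first bound, run an optimal algorithm for each class in turn, and move on after $d+1$ mistakes. This is the restarting argument that Bar Oz et al. use for exceptions. The second bound is proved in Appendix A. The next theorem, proved in Appendix C, shows that both regimes occur.

**Theorem 7.** *In each of the following cases, there are classes with two labels, $h=2$ and $\mathrm{DFFdim}(\mathcal T_i,H)\le d$ for all $i$, whose union satisfies the stated bound.*

1. *For all $d\ge1$ and $m\ge2$: $\ \mathrm{DFFdim}(\mathcal T,H)\ge m\,(d-9\log_3(md)-6)$.*
2. *For all $d\ge4$ and $m\ge3^d$: $\ \mathrm{DFFdim}(\mathcal T,H)\ge\lfloor3^{d/3-2}\ln m\rfloor$.*

**Corollary 8.** *Let $U(m,d)$ be the largest DFF dimension of a union of $m$ classes of dimension at most $d$, with $h=2$. If $d\to\infty$ and $m=2^{o(d)}$, then $U(m,d)=(1+o(1))md$. There are constants $c,C>0$ such that for all $d\ge C$ and $m\ge2$,*
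$$c\min\{md,\ 2^{cd}\log m\}\le U(m,d)\le C\min\{md,\ 3^d\log m\}.$$

*Proof.* Only the last lower bound needs an argument. For large $d$ and $m\le3^{d/20}$, part 1 gives $md/2$. For $3^{d/20}\le m\le3^d$, monotonicity in $m$ gives $\lfloor3^{d/20}\rfloor d/2$, and here $\log m=O(d)$. For $m\ge3^d$, use part 2. ∎

## 6 Conclusion

The two classical bounds on the Littlestone dimension extend to the DFF dimension with their logarithms intact, at an exponential price in $d$. For known examples we determined this price up to a polynomial in $d$. For unions we did not determine the base of the exponent, which lies between $3^{1/3}$ and $2$. Our lower bounds use specially built classes with unrestricted features. It remains open which natural conditions on teachers make the price polynomial.

## Appendix A. Proofs of Theorems 3 and 6: upper bounds via random explanations

Both theorems follow from one lemma about the following notion.

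**Definition 9 (Plan).** A *plan of depth $D$* for $S\subseteq\mathcal X$ consists of disjoint finite non-empty sets $Z_0,\dots,Z_D$ and, for each $z\in Z_j$, a collection of mistake sequences of length $j$, called *$z$-runs*. We require:

1. The empty sequence is a $z$-run for every $z\in Z_0$.
2. For every $j<D$, $z\in Z_{j+1}$ and $x\in S$, there is $z'\in Z_j$ with the following property. Every $z'$-run has an available response such that appending any mistaken record with example $x$ and this response gives a $z$-run.

**Lemma 10.** *Fix a plan of depth $D\ge2$ for $S$. Let $Q=\sum_j|Z_j|$ and $\Lambda=D+\ln(hQ)$. Every shattered tree with examples in $S$ and height at least $5500\,h\,2^DD^{5/2}\Lambda$ has a path that contains a $z$-run as a subsequence for every $z\in Z_D$.*

*Proof.* Set
$$N=\lceil500\,D^{5/2}(2/\sqrt e)^D\Lambda\rceil,\quad n_0=Nh,\quad G=\lceil e^{D/2+1}\rceil,\quad n=(G-1)n_0.$$
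Then $n\le2000e\,h\,2^DD^{5/2}\Lambda$, which is at most the height of the tree. Walk down the tree for $n$ rounds using Algorithm 1.

Let $A_z(t)$ be the number of pools whose records up to round $t$ contain a $z$-run as a subsequence. Let $a_j(t)=\min_{z\in Z_j}A_z(t)$, so that $a_0(t)=N$. It suffices to show that $a_D(n)>0$ with positive probability.

*One round.* Fix $z\in Z_{j+1}$ and condition on the first $s-1$ rounds. They determine $x_s$, and hence the element $z'$ of Definition 9. Write $A=A_z(s-1)$. At least $a_j(s-1)-A$ pools contain a $z'$-run and no $z$-run. In each of them, the response that extends the $z'$-run lies in $H$ or comes from that run, so the pool has a token for it. There are $n_0+s-1$ tokens, and only one pool changes in a round. Therefore $A_z$ either stays the same or increases by one, and the probability $p_s$ of an increase satisfies
$$p_s\ge\frac{a_j(s-1)-A}{n_0+s}.$$

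*Concentration.* Fix $t\in[n]$. Let $\varepsilon=1/D$, $\kappa=\varepsilon/(n_0+t)$ and $\lambda_s=\kappa(n_0+s)$ for $0\le s\le t$. Since $\lambda_s\le\varepsilon$, we have $1-e^{-\lambda_s}\ge(1-\varepsilon)\lambda_s$. Conditionally on the first $s-1$ rounds,
$$\begin{aligned}\mathbb E\,e^{-\lambda_sA_z(s)}&\le\exp\big(-\lambda_sA-(1-\varepsilon)\lambda_sp_s\big)\\&\le\exp\big(-\lambda_sA-(1-\varepsilon)\kappa\,(a_j(s-1)-A)\big)\\&\le\exp\big(-\lambda_{s-1}A-(1-\varepsilon)\kappa\,a_j(s-1)\big).\end{aligned}$$
Hence $\exp\big(-\lambda_sA_z(s)+(1-\varepsilon)\kappa\sum_{i=0}^{s-1}a_j(i)\big)$ is a supermartingale that starts at $1$. By Markov's inequality, its value at $s=t$ exceeds $2Qn$ with probability at most $1/(2Qn)$.

Let $K=D\ln(2Qn)$, and take a union bound over $z$ and $t$. With probability at least $1/2$, for all $j<D$ and $0\le t\le n$,
$$a_{j+1}(t)\ge\frac{1-\varepsilon}{n_0+t}\sum_{i=0}^{t-1}a_j(i)-K.\tag{1}$$
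Fix a walk that satisfies (1).

*Solving the recursion.* Let $g_j(t)$ be the $j$-th elementary symmetric polynomial in the $t$ numbers $1/n_0,\dots,1/(n_0+t-1)$. Then $g_0=1$ and $g_{j+1}(t)=\sum_{i=0}^{t-1}g_j(i)/(n_0+i)$. Induction on $j$ using (1) gives
$$a_j(t)\ge(1-\varepsilon)^j\,N\,\frac{n_0}{n_0+t}\,g_j(t)-jK.\tag{2}$$

For $t=n$, the numbers sum to at least $\ln G\ge D/2+1$. Any $D$ of them sum to at most $1$, because $n_0\ge D$. Summing over ordered tuples of distinct indices thus gives $D!\,g_D(n)\ge(D/2)^D$.

Substitute this into (2), and use $D!\le e\sqrt D(D/e)^D$, $G\le2e^{D/2+1}$ and $(1-\varepsilon)^D\ge1/4$:
$$a_D(n)\ge\frac{N(\sqrt e/2)^D}{8e^2\sqrt D}-DK\ge D^2\big(8\Lambda-\ln(2Qn)\big).$$
The bound on $n$ gives
$$\ln(2Qn)\le\ln(4000e)+\ln(hQ)+2D+\ln\Lambda<10+3\Lambda\le8\Lambda,$$
since $\Lambda\ge2$. Therefore $a_D(n)>0$. ∎

**Proof of Theorem 3.** Let $D=d+1$. No sequence $\tau\in S^D$ is shattered, so Lemma 1, applied to singletons, gives a strategy $\sigma_\tau$ for each $\tau$.

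Let $Z_j=S^{D-j}$. For $z\in Z_j$, a $z$-run is a mistake sequence with examples $x_1,\dots,x_j\in S$ that follows $\sigma_{(x_1,\dots,x_j,z)}$. This is a plan: given $z$ and $x$, take $z'=(x,z)$ and the response prescribed by $\sigma_{(x_1,\dots,x_j,x,z)}$. Moreover, $Q\le(L+1)^D$.

The set $Z_D$ contains only the empty tuple. Its runs have length $D$ and follow the strategy of their own example sequence, so they are consistent with no teacher. No path of a shattered tree can contain one. By Lemma 10, every shattered tree with examples in $S$ has height $O(h2^dd^{7/2}\log(h+L))$. Lemma 1 provides the algorithm. ∎

**Proof of the second bound in Theorem 6.** Let $D=d+1$ and $S=\mathcal X$. Lemma 1 gives a strategy $\sigma_i$ for each $\mathcal T_i$. Let $Z_j=[m]\times\{j\}$, and let the $(i,j)$-runs be the mistake sequences of length $j$ that follow $\sigma_i$. This is a plan with $Q=m(D+1)$. A path that contains an $(i,D)$-run for every $i$ is consistent with no teacher in the union. Lemma 10 therefore bounds the height of every tree shattered by the union. ∎

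## Appendix B. Proof of Theorem 4: a lower bound with known examples

### B.1 Construction of teacher classes from certificates

Let $V$ be an initial segment of the positive integers. Set $\mathcal X=V\cup\{\star_0,\star_1\}$, with the two stars ordered before $V$. Let $H=\{(\star_0,0),(\star_1,1)\}$, and let $\Phi$ contain all subsets of $\mathcal X$. Points of $V$ with label $1$ are *positive*.

An *arc* is an ordered pair $(x,\hat x)$ of distinct points, and $x$ is its *source*. A mistake on $x$ with explanation $\hat x$ *collects* this arc. The *chain* through distinct $v_1,\dots,v_k\in V$ is the set of arcs
$$(v_1,\star_0),\ (v_2,v_1),\ \dots,\ (v_k,v_{k-1}).$$
A *forest* is a set of arcs with distinct sources in $V$, each pointing to an earlier point. In a forest, at most one chain ends at any given point.

Suppose that each $z\in V$ is given a family of sets of arcs, called its *certificates*, none of which has $z$ as an endpoint of an arc. The associated teacher class contains all $(\ell,\psi)$ that agree with $H$ and have the form $\psi(x,\hat x)=\{x\}\cup F(x,\hat x)$ on arcs, where:

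- $F(x,\hat x)$ is a set of positive points other than $x$ and $\hat x$;
- if $z$ is positive, then every certificate of $z$ has an arc $e$ with $z\in F(e)$.

A learner that has collected a certificate of $z$ knows the label of $z$, since $z$ is positive exactly when it lies in one of the corresponding features. The next lemma is a converse.

**Lemma 11.** *Suppose that the environment presents $V$ in increasing order. It answers a mistake on $x$ with explanation $\hat x$ by the feature consisting of $x$ and all earlier positive points other than $\hat x$. If no positive point had a collected certificate when it was presented, then the run is consistent with a teacher in the class.*

*Proof.* On collected arcs, define $F$ as in the run. On any other arc, let $F$ contain all positive points except its endpoints. Let $z$ be positive. Each certificate of $z$ has an arc that was either never collected or collected after $z$ was presented. In both cases, $F$ contains $z$ on this arc. ∎

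The arcs collected in such a run form a forest.

### B.2 A sparse Turán system

Let $d\ge13$, $q=2^d$, $r=\lfloor d/2\rfloor$ and $\delta=6d^{5/2}2^{-d}$. Note that $1/q\le\delta\le1/2$.

**Lemma 12.** *There is a family $W$ of $r$-subsets of $[q]$ such that every $d$-subset of $[q]$ contains a member of $W$, and every $(r-1)$-subset lies in at most $\delta q$ members of $W$.*

*Proof.* Include each $r$-subset independently with probability $p=d^2/\binom dr$. Since $\binom dr\ge2^d/(2\sqrt d)$, we have $3p\le\delta$.

A given $d$-subset contains no member with probability at most $e^{-d^2}$. By the Chernoff bound, a given $(r-1)$-subset lies in more than $3pq$ members with probability at most $e^{-pq}\le e^{-d^2}$. There are at most $q^d=2^{d^2}$ subsets of each kind, and $2(2/e)^{d^2}<1$. ∎

### B.3 Upper bounding the dimension of the construction

Let $V=[L]$. Give each $z\in V$ a coloring $\chi_z:V\to[q]$, to be chosen below. The certificates of $z$ are the chains avoiding $z$ that are of one of two kinds:

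- chains through two points with the same color under $\chi_z$;
- chains through $r$ points whose colors under $\chi_z$ form a member of $W$.

We claim that $\mathrm{DFFvc}\le d$ for every choice of colorings. Consider a sequence $(x_1,\dots,x_d,z)$. If it contains a star or a repeated point, the learner predicts that point correctly.

Otherwise, the colors $\chi_z(x_1),\dots,\chi_z(x_d)$ either repeat or contain a member of $W$. So the chain through some subsequence $v_1,\dots,v_k$ is a certificate of $z$. The learner explains $v_1$ by $\star_0$ and each later $v_i$ by $v_{i-1}$. Either one of these predictions is correct, or it collects the certificate and predicts $z$ correctly. Hence the sequence is not shattered.

### B.4 Lower bounding the number of mistakes

Let $n=\lfloor2^d\ln L/(24d^{5/2})\rfloor$, so that $2\delta n\le\frac12\ln L$. Since $L\ge8^d$ and $d\ge13$, we also have $n\le10^{-4}L^{1/3}\ln L\le L/2$.

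**Lemma 13.** *The colorings can be chosen so that for every forest $E$ with fewer than $n$ arcs, some $z\in V$ is not a source in $E$ and has no certificate contained in $E$.*

*Proof.* Choose all colors independently and uniformly. Fix $E$ and $z$, and reveal the values of $\chi_z$ in increasing order of the points. Only a source can end a chain in $E$, and it ends at most one. Given the earlier colors, this chain is a certificate with probability at most $\max\{1/q,\delta\}=\delta$, by Lemma 12. So $E$ contains no certificate of $z$ with probability at least
$$(1-\delta)^n\ge e^{-2\delta n}\ge L^{-1/2}.$$

These events are independent for different $z$, and at least $L/2$ points of $V$ are not sources. The conclusion therefore fails for $E$ with probability at most $e^{-\sqrt L/2}$.

There are at most $(L+2)^{2n}\le e^{4n\ln L}$ choices of $E$. Since $\ln^2L\le20L^{1/6}$, we have $4n\ln L<\sqrt L/2$. A union bound completes the proof. ∎

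Fix such colorings. The environment announces the sequence $1,\dots,L$ and gives features as in Lemma 11. If the current point has no collected certificate, the environment contradicts the prediction. Otherwise, it gives the label $0$. By Lemma 11, the run is consistent with a teacher.

Suppose that the learner makes fewer than $n$ mistakes, and apply Lemma 13 to the forest of collected arcs. The resulting point $z$ had no collected certificate when it was presented, so the learner erred on it. Then $z$ is a source, a contradiction. Thus $M^{\mathrm{tr}}_L\ge n$. Finally, $\mathrm{DFFdim}\ge M^{\mathrm{tr}}_L$, because a learner may ignore the announcement. This proves Theorem 4. ∎

## Appendix C. Proof of Theorem 7: lower bounds for unions

We use the construction of Appendix B.1 with $V=[n]$. Each index $i\in[m]$ gets a coloring $\chi_i:V\to[3]$ and a family $\mathcal C_i$ of sets of arcs. In the class $\mathcal T_i$, the certificates of $z$ are the members of $\mathcal C_i$ that avoid $z$. Both parts use two observations.

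**(a) Learning one class.** A learner for $\mathcal T_i$ answers stars and repeated points correctly. It explains a new point by the last point of the same $\chi_i$-color on which it erred, or by $\star_0$ if there is none. Within $3(a-1)+1$ mistakes, it collects a monochromatic chain through $a$ points. Once it has collected a member of $\mathcal C_i$, it knows the labels of all new points.

**(b) Learning the union.** Suppose that for every forest on $V$, there is an $i$ such that the forest contains no member of $\mathcal C_i$. The environment can then contradict all $n$ predictions, giving features as in Lemma 11. The run is consistent with a teacher in the corresponding $\mathcal T_i$. Hence $\mathrm{DFFdim}(\mathcal T,H)\ge n$.

**Part 1.** Set
$$a=2\lceil\log_3m\rceil+1,\qquad J=\lfloor3\log_3(md)\rfloor,\qquad b=d-3(a-1)-J.$$
Then $b\ge d-9\log_3(md)-6$. We may assume $b\ge1$, since the claim is otherwise trivial. Let $n=mb$.

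Choose the colorings uniformly and independently. We have $m\le3^{(a-1)/2}$ and $(a-1)/2\ge a/3$. So the probability that some $a$-subset of $V$ is monochromatic under more than $J$ colorings is at most
$$n^am^{J+1}3^{-(a-1)(J+1)}\le\big(md\cdot3^{-(J+1)/3}\big)^a<1.$$
Fix colorings for which this does not occur.

A member of $\mathcal C_i$ consists of a chain through $v_1,\dots,v_{a+k-1}$, together with $b$ arcs from further distinct points into its *center* $v_{a+k-1}$. We require that $v_1,\dots,v_a$ are monochromatic under $\chi_i$, and that $i$ is the $k$-th smallest index with this property. In particular, $k\le J$.

The learner in (a) first collects a monochromatic chain through $a$ points. It extends the chain with $k-1$ more mistakes, and then uses the center as its explanation for $b$ more mistakes. Its total is at most $3(a-1)+J+b=d$, so $\mathrm{DFFdim}(\mathcal T_i,H)\le d$.

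In a forest, a center determines its chain. The chain determines $v_1,\dots,v_a$ and $k$, and therefore $i$. A forest that contains a member of every $\mathcal C_i$ thus has $m$ distinct centers with at least $b$ incoming arcs each, as well as an arc into $\star_0$. This is more than $n$ arcs, which is impossible. By (b), $\mathrm{DFFdim}(\mathcal T,H)\ge mb$.

**Part 2.** Let $a=\lceil d/3\rceil\ge2$ and $n=\lfloor3^{d/3-2}\ln m\rfloor$. Let $\mathcal C_i$ consist of the chains through $a$ points that are monochromatic under $\chi_i$. By (a), $\mathrm{DFFdim}(\mathcal T_i,H)\le3(a-1)+1\le d$.

Choose the colorings uniformly and independently, and fix a forest and an index $i$. The forest has at most $n$ chains through $a$ points. Their last points are distinct, and none of these last points occurs earlier in another such chain. Let $Y$ count the chains whose first $a-1$ points are monochromatic under $\chi_i$. Then $\mathbb EY\le n3^{2-a}\le\ln m$.

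Condition on all colors except those of the last points, and apply Jensen's inequality. The probability that the forest contains no member of $\mathcal C_i$ is
$$\mathbb E\big[(2/3)^Y\big]\ge(2/3)^{\ln m}\ge m^{-5/12}.$$
By independence, the forest contains a member of every $\mathcal C_i$ with probability at most $\exp(-m^{7/12})$.

Since $m\ge3^d$, we have $n\le m^{1/3}\ln m/9$, and there are at most $(n+2)^n\le m^n$ forests. The inequality $\ln^2m<9m^{1/4}$ gives $n\ln m<m^{7/12}$. By a union bound, some choice of colorings satisfies the assumption of (b). Hence $\mathrm{DFFdim}(\mathcal T,H)\ge n$. ∎
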